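\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\m}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf THE NUMBER OF INPUTS NEEDED FOR INTERNAL STABILITY OF GENERIC LINEAR FORMATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few inputs $N$ linear agents of dimension $n$ need to form an internally stable formation, when their drift matrices and the shape are given and the input matrices and the leader may be chosen. We obtain a necessary and sufficient condition for prescribed numbers of inputs to suffice on a nonempty open set of data. For $N\ge4$ and almost all real data, the least common number of inputs is $n-\lfloor n/\sqrt N\rfloor$ or one more.

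{\it Keywords:} formation, internal stability, underactuation, choice of leader, rank distance, real Schubert calculus.
\end{abstract}

\section{Introduction}

A formation is internally stable if the errors in the relative states of its agents obey an input-to-state estimate with respect to the inputs of the leaders. The notion comes from the work of Tanner, Pappas and Kumar \cite{tpk}. For linear agents on an acyclic graph, Lakeyev \cite{lak1,lak2} found an exact criterion. With one leader and consistent offsets, it asks that each follower be stabilizable and that its inputs be able to cancel the difference between its own drift and that of the leader.

This is a severe requirement. If the leader is fixed in advance, almost every follower of dimension $n$ needs $n$ inputs. A leader is often only a reference model, however, and can be adapted to its followers. This leads to the question of the present paper: \emph{how many inputs do the followers need if the leader and the input matrices are chosen in the best way?}

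We give two inequalities that hold exactly when $m_1,\dots,m_N$ inputs suffice for a nonempty open set of drift matrices and shapes (Theorem~1). We then prove a sufficient condition, with one extra input per follower, that holds for almost all real data (Theorem~2). Together they give a square-root law: for $N\ge4$ and almost all data, each follower can do without $n/\sqrt N+O(1)$ of its $n$ inputs, and a common saving cannot be larger. The lower bound holds for every leader, graph and control law. The upper bound is attained by affine feedback on any acyclic graph with one leader. Genericity is an essential assumption (Section~5).

To our knowledge this question has not been studied. Least numbers of inputs are known for controllability of a given system \cite{zh}. Xu, Zhou, Wang and Hu \cite{xu} construct, for one given system matrix, an input matrix of least rank that makes a desired formation a possible steady state. The internal model principle \cite{wsa} shows that synchronized agents must share a model, with their input matrices given. Our problem amounts to finding a centre of $N$ matrices in the rank distance. Medians of three matrices in this distance are studied in genome comparison \cite{czm}.

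The proofs use Schubert calculus, as in the pole placement problem \cite{bb}. We need to know when a product of square or nearly square Schubert classes is nonzero. Horn's inequalities decide such questions recursively, and for equal rectangles they are tied to the classification of tight fusion frames \cite{cas,blr}. We obtain a closed answer, for unequal sizes, by adapting to bilinear forms the count by rank that Carlini, Catalisano and Geramita \cite{ccg} used for quadrics. Real solutions are then supplied by the doubling theorem of Feh\'er and Matszangosz \cite{fm,mat}.

\section{Basic notions and definitions}

Throughout, $n\ge1$ and $N\ge2$.

\begin{definition}
A \emph{group} is a collection $(A_i,D_i)_{i=1}^N$ of drift matrices $A_i\in\R^{n\times n}$ and vectors $D_i\in\R^n$. The vectors define the \emph{shape}: the desired states are those in which $x_i+D_i$ does not depend on $i$. The space of all groups is $\G_1$. The space of groups with all $D_i=0$, for which the task is synchronization, is $\G_0$.
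\end{definition}

For $\eps\in\{0,1\}$, ``almost all'' in $\G_\eps$ refers to Lebesgue measure on that space.

To make a formation out of a group, we add a leader with number $0$ and data $A_0,B_0,D_0$, and we give follower $i$ an input matrix $B_i\in\R^{n\times m_i}$. We also fix an acyclic digraph on $\{0,\dots,N\}$ in which $0$ is the only vertex without outgoing edges. An edge $(i,j)$ means that $i$ follows $j$. The motion and the errors are
$$
\dot x_i=A_ix_i+B_iu_i\quad(0\le i\le N),\qquad z_{ij}=x_i-x_j+D_i-D_j,
$$
and $z$ collects the $z_{ij}$ over all edges.

\begin{definition}[\cite{lak2}]
The formation is \emph{linearly internally stable} if there are functions $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and affine feedbacks $u_1,\dots,u_N$, each depending on the follower's own state and on the states of those it follows, such that
\begin{equation}\label{iss}
\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma\Bigl(\sup_{0\le\tau\le t}\|u_0(\tau)\|\Bigr)
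\end{equation}
for all initial states, all continuous $u_0$ and all $t\ge0$.
\end{definition}

By \cite[Theorem 1 and Corollary 1]{lak2}, this holds if and only if, for $i=1,\dots,N$, the pair $(A_i,B_i)$ is stabilizable and $\im B_i$ contains $\im(A_0-A_i)$ and $A_i(D_i-D_0)$. (That paper uses a common number of inputs; one may add zero columns to the $B_i$.) Put
$$
X_i=[\,A_i\ \ A_iD_i\,]\in\R^{n\times(n+1)}.
$$
Since $A_0D_0-A_iD_i=(A_0-A_i)D_0-A_i(D_i-D_0)$, the criterion becomes
\begin{equation}\label{crit}
(A_i,B_i)\text{ is stabilizable},\qquad \im(X_0-X_i)\subseteq\im B_i\qquad(1\le i\le N).
\end{equation}
It involves neither the graph nor $B_0$.

\begin{definition}
A tuple $\m=(m_1,\dots,m_N)$ of positive integers \emph{suffices} for a group if $A_0$, $D_0$ and $B_i\in\R^{n\times m_i}$ can be chosen so that the formation is linearly internally stable. We write $m^*$ for the least $m$ such that $(m,\dots,m)$ suffices, and $M^*$ for the least value of $\sum m_i$ over tuples that suffice.
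\end{definition}

Taking $B_i=I$ shows that $m^*\le n$. We write $\m+1$ for $(m_1+1,\dots,m_N+1)$, and similarly $\m+2$.

We say that a group satisfies the \emph{rank condition} for $\m$ if there is a real matrix $X$ with
\begin{equation}\label{rk}
\rank(X-X_i)\le m_i\qquad(1\le i\le N).
\end{equation}
In $\G_0$ the last columns of the $X_i$ vanish, and we delete the last column from all these matrices. This does not affect the solvability of \eqref{rk}. Thus in $\G_\eps$ the matrices have size $n\times(n+\eps)$.

\section{Necessary conditions}

If $z(0)=0$ and $u_0\equiv0$, then \eqref{iss} forces $z\equiv0$. This consequence alone implies the rank condition, however the controls are produced.

\begin{proposition}
Let $B_i\in\R^{n\times m_i}$. Suppose that for every $y_0\in\R^n$ there are locally integrable inputs $u_1,\dots,u_N$ for which the solutions with $x_i(0)=y_0-D_i$ keep the shape on some interval $[0,\tau]$, $\tau>0$. Then the group satisfies the rank condition for $\m$.
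\end{proposition}

All proofs are collected in the Appendix.

\begin{proposition}
Let $\eps\in\{0,1\}$ and $1\le m_i\le n$. If one of the inequalities
\begin{gather}
m_i+m_j\ge n\qquad(i\ne j),\label{pair}\\
\sum_{i=1}^N(n-m_i)(n+\eps-m_i)\le n(n+\eps)\label{area}
\end{gather}
fails, then the groups that satisfy the rank condition for $\m$ lie in a proper algebraic subset of $\G_\eps$.
\end{proposition}

\begin{remark}
Proposition~1 mentions no leader and no graph. Hence all the lower bounds below remain valid for nonlinear leaders, for graphs with cycles, and for nonlinear, dynamic or centralized controls.
\end{remark}

\section{Necessary and sufficient conditions}

The rank condition ignores stabilizability, and it allows matrices $X$ that are not of the form $[A_0\ \ A_0D_0]$. Neither point matters outside a null set.

\begin{proposition}
Let $\eps\in\{0,1\}$ and $m_i\ge1$. Then $\m$ suffices for almost all of the groups in $\G_\eps$ that satisfy the rank condition for $\m$.
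\end{proposition}

It turns out that Proposition~2 lists every obstruction on open sets.

\begin{theorem}
Let $\eps\in\{0,1\}$ and $1\le m_i\le n$. The following are equivalent:
\begin{itemize}
\item[1)] $\m$ suffices for a set of groups of positive measure in $\G_\eps$;
\item[2)] $\m$ suffices for a nonempty open set of groups in $\G_\eps$;
\item[3)] inequalities \eqref{pair} and \eqref{area} hold.
\end{itemize}
\end{theorem}

The leader has to be real, so an open set of solvable cases need not be dense (Example~2). The next theorem bounds the cost of this effect.

\begin{theorem}
Let $1\le m_i\le n$, let \eqref{pair} hold, and let $\sum_i(n-m_i)^2\le n^2$. Then:
\begin{itemize}
\item[1)] $\m+1$ suffices for almost all groups in $\G_1$, and for almost all groups in $\G_0$;
\item[2)] if $n$ and all $m_i$ are even, $\m$ itself suffices for almost all groups in $\G_0$;
\item[3)] for almost all $(A_1,\dots,A_N)$, the tuple $\m+2$ suffices for every shape.
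\end{itemize}
\end{theorem}

For equal numbers of inputs the two theorems give the following.

\begin{corollary}
Let $N\ge4$ and $k=\lfloor n/\sqrt N\rfloor$.
\begin{itemize}
\item[1)] For almost all groups in $\G_1$, and for almost all groups in $\G_0$,
$$
n-k\le m^*\le n-k+1.
$$
\item[2)] If $Nk(k+1)>n(n+1)$, then $m^*=n-k+1$ almost everywhere in $\G_1$. Otherwise $m^*=n-k$ on a nonempty open subset of $\G_1$.
\item[3)] In $\G_0$ we have $m^*=n-k$ on a nonempty open set, and almost everywhere if $n$ and $k$ are even.
\item[4)] For almost all $(A_1,\dots,A_N)$ and every shape, $n-k\le m^*\le n-k+2$.
\end{itemize}
\end{corollary}

\begin{corollary}
Let $N\ge4$. For almost all groups in $\G_1$, and for almost all groups in $\G_0$,
$$
nN-n\sqrt N\le M^*<nN-n\sqrt N+2N.
$$
\end{corollary}

\begin{remark}
The leader need not be an additional agent. Let \eqref{crit} hold and write $X_0=X_1+B_1K_1$. Apply to agent~1 the control $u_1=K_1\binom{x_1+D_1}{-1}+v$. Then $x_0=x_1+D_1-D_0$ satisfies $\dot x_0=A_0x_0+B_1v$, so agent~1 can lead the others with the same numbers of inputs.
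\end{remark}

\begin{remark}
Suppose the designer takes agent~1 as the leader and leaves its drift unchanged. For almost all groups, every other agent then needs $n$ inputs, and only the $n$ inputs of agent~1 are saved. By Corollary~2, the best leader saves $n\sqrt N+O(N)$ inputs in total.
\end{remark}

\section{Typical and exceptional groups}

Corollary~1 suggests two questions. Can both values in its first statement be taken on sets of positive measure? Can ``almost all'' be replaced by ``all''? The examples below answer yes to the first, in $\G_0$, and no to the second. We begin with a case where the answer is unique.

\begin{example}
Let $n=6$ and $N=9$, so that $k=2$. Almost every group can be synchronized with exactly $m^*=4$ inputs per follower. Since $9\cdot2\cdot3>6\cdot7$, almost every group in $\G_1$ has $m^*=5$. A leader fixed in advance would require $6$.
\end{example}

\begin{example}
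Let $n=2$, $N=4$ and $D_i=0$. For $r,s>0$ take
$$
A_1=I,\quad A_2=-I,\quad
A_3=\begin{pmatrix}0&-r\\r&0\end{pmatrix},\quad
A_4=\begin{pmatrix}s&0\\0&-s\end{pmatrix},
$$
and seek $X=\left(\begin{smallmatrix}a+c&d-b\\d+b&a-c\end{smallmatrix}\right)$, for which $\det X=a^2+b^2-c^2-d^2$. The rank condition for one input each is $\det(X-A_i)=0$, $i=1,\dots,4$. The differences of these equations are three independent linear equations, which give
$$
a=0,\qquad 2b=r-r^{-1},\qquad 2c=s+s^{-1}.
$$
The remaining equation is
$$
4d^2=(r+r^{-1})^2-(s+s^{-1})^2 .
$$
It has two real roots for $(r,s)=(2,1)$ and none for $(r,s)=(1,2)$. After any small perturbation of the $A_i$ we still have three independent linear equations and a quadratic, and its discriminant has the same sign. By Propositions~1 and~3, $m^*=1$ almost everywhere near the first group, and $m^*=2$ everywhere near the second. So the extra input in Theorem~2 cannot be dropped in $\G_0$.
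\end{example}

\begin{example}
Let $D_i=0$. If all $A_i$ equal one cyclic matrix, then $m^*=1$: take this matrix as $A_0$. Almost every small perturbation of this group nevertheless obeys Corollary~1.

If instead $A_i=c_iI$ with distinct $c_i$, then the kernels of the matrices $X-c_iI$ are independent. Hence \eqref{rk} implies $\sum(n-m_i)\le n$. For $n=6$ and $N=9$ this gives $m^*=6$, against the typical value $4$. Exceptional groups can therefore be either cheaper or more expensive than typical ones.
\end{example}

\section*{Appendix}

\noindent{\bf Proof of Proposition 1.}
Let $\mathcal S\subseteq(\R^n)^N$ be the subspace of tuples $(v-B_iw_i)_{i=1}^N$, where $v\in\R^n$ and $w_i\in\R^{m_i}$. Let $y(t)$ be the common value of $x_i(t)+D_i$. For almost all $t\in[0,\tau]$ and all $i$,
$$
\dot y=X_i\binom{y}{-1}+B_iu_i .
$$
So $\bigl(X_i\binom{y(t)}{-1}\bigr)_i\in\mathcal S$ for almost all $t$, and by continuity for $t=0$. The vectors $\binom{y_0}{-1}$ span $\R^{n+1}$. Therefore, for each $j$, the tuple of $j$th columns of $X_1,\dots,X_N$ lies in $\mathcal S$. Take the corresponding vector $v$ as the $j$th column of $X$. Then $\im(X-X_i)\subseteq\im B_i$. $\blacksquare$

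\medskip
In the remaining proofs, $R_\eps(\m)$ is the set of all tuples $(X_1,\dots,X_N)$ of real $n\times(n+\eps)$ matrices for which \eqref{rk} is solvable. It is the image of the polynomial map
$$
\Phi(X,B,K)=(X-B_iK_i)_{i=1}^N,\qquad B_i\in\R^{n\times m_i},\quad K_i\in\R^{m_i\times(n+\eps)},
$$
and so it is semialgebraic. We use three standard facts about a semialgebraic set $S\subseteq\R^d$ \cite[Chapter 2]{bcr}:
\begin{itemize}
\item if $\dim S<d$, then $S$ lies in a proper algebraic subset;
\item if $S$ has positive measure, then it has interior points;
\item the set $\overline S\setminus S$ has measure zero.
\end{itemize}
For invertible $A_i$, the map $(A_i,D_i)\mapsto X_i$ is a diffeomorphism onto an open set of full measure. Hence preimages of null sets, of proper algebraic subsets and of nonempty open sets are sets of the same kind. This lets us work with tuples $(X_i)$ in place of groups.

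\medskip\noindent{\bf Proof of Proposition 2.}
From \eqref{rk} we get $\rank(X_i-X_j)\le m_i+m_j$. If \eqref{pair} fails, this is a nontrivial algebraic condition. Next, the matrices of rank at most $m_i$ have codimension $(n-m_i)(n+\eps-m_i)$, and $X$ has $n(n+\eps)$ entries. So
$$
\dim R_\eps(\m)\le(N+1)n(n+\eps)-\sum_i(n-m_i)(n+\eps-m_i).
$$
If \eqref{area} fails, this is less than the ambient dimension $Nn(n+\eps)$. $\blacksquare$

\medskip\noindent{\bf Proof of Proposition 3.}
Let $A_0$ denote the first $n$ columns of $X$. Let $Z$ be the set of triples $(X,B,K)$ for which $A_0$ is invertible and all pairs $(A_0,B_i)$ are controllable. Since $m_i\ge1$, this is the complement of a proper algebraic set. Thus $\Phi(Z)$ is semialgebraic and dense in $R_\eps(\m)$, and $R_\eps(\m)\setminus\Phi(Z)$ has measure zero.

Suppose the matrices $X_i$ of a group come from a point of $Z$. If $\eps=1$, choose $D_0$ so that $A_0D_0$ is the last column of $X$. If $\eps=0$, put $D_0=0$. Then $X_0=X$ and $\im(X_0-X_i)\subseteq\im B_i$. The pair $(A_i,B_i)$ arises from $(A_0,B_i)$ by state feedback, so it is controllable. Hence \eqref{crit} holds. $\blacksquare$

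\medskip
For Theorem~1 we need two lemmas. Let $0\le a_i\le p$ and $0\le b_i\le q$ be integers. We say that the pairs $(a_i,b_i)$ \emph{fit into} $(p,q)$ if there are subspaces $U_i\subseteq\C^p$ and $W_i\subseteq\C^q$, of dimensions $a_i$ and $b_i$, for which the sum of the spaces $U_i\otimes W_i$ is direct. Directness means that some minor, a polynomial in bases of the subspaces, is nonzero. So the subspaces can then be chosen real.

Call integers $t,\xi_i,\eta_i$ \emph{admissible} if
\begin{gather*}
0\le t\le\min(p,q),\qquad \xi_i+\eta_i=a_i+b_i-t,\\
0\le\xi_i\le p-t,\qquad\eta_i\le q-t,\\
\xi_i+\xi_j\le p-t\quad\text{whenever } i\ne j\text{ and }a_i+a_j\le p.
\end{gather*}

\begin{lemma}
The pairs $(a_i,b_i)$ fit into $(p,q)$ if all admissible integers satisfy
\begin{equation}\label{count}
\sum_i\xi_i\eta_i\le(p-t)(q-t).
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma 1.}
Let $\Omega$ be the nonempty open subset of the product of Grassmannians formed by the collections $(U_i,W_i)$ such that $U_i\cap U_j=0$ whenever $i\ne j$ and $a_i+a_j\le p$. Let $J$ be the variety of pairs consisting of a point of $\Omega$ and a bilinear form $\phi$ on $\C^p\times\C^q$ that vanishes on each $U_i\times W_i$. A fibre of $J\to\Omega$ is the annihilator of $\sum U_i\otimes W_i$. If this sum is never direct, every fibre has dimension greater than $pq-\sum a_ib_i$. It is therefore enough to prove that
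\begin{equation}\label{dimJ}
\dim J\le\dim\Omega+pq-\sum_i a_ib_i .
\end{equation}

Stratify $J$ by $t=\rank\phi$ and $\xi_i=\dim(U_i\cap S)$, where $S$ is the left kernel of $\phi$, of dimension $p-t$. Put $\eta_i=a_i+b_i-t-\xi_i$, and consider a nonempty stratum.

The forms of rank $t$ have dimension $pq-(p-t)(q-t)$. For fixed $\phi$, the condition on $U_i$ has codimension $\xi_i(t-a_i+\xi_i)$. For fixed $\phi$ and $U_i$, the space $W_i$ must lie in the $\phi$-annihilator of $U_i$, which has dimension $q-a_i+\xi_i$. This requires $\eta_i\le q-t$ and has codimension $b_i(a_i-\xi_i)$. The two codimensions add up to $a_ib_i-\xi_i\eta_i$.

The other admissibility conditions follow from $U_i\cap S\subseteq S$ and the definition of $\Omega$. The dimension of the stratum is at most
$$
\dim\Omega+pq-(p-t)(q-t)-\sum_i(a_ib_i-\xi_i\eta_i),
$$
so \eqref{count} gives \eqref{dimJ}. $\blacksquare$

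\begin{lemma}
\begin{itemize}
\item[1)] Let $|p-q|\le1$, $H=p+q$ and $h_i=a_i+b_i$. If $\sum h_i^2\le H^2$ and $h_i+h_j\le H$ for $i\ne j$, then the pairs $(a_i,b_i)$ fit into $(p,q)$.
\item[2)] Let $k_i\ge0$ be integers. If $\sum k_i(k_i+1)\le n(n+1)$ and $k_i+k_j\le n$ for $i\ne j$, then the pairs $(k_i,k_i+1)$ fit into $(n,n+1)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma 2.}
We check \eqref{count}. Write $x_+=\max(x,0)$. Since $\xi_i\ge0$, we have $\xi_i\eta_i\le0$ whenever $\xi_i+\eta_i\le0$.

1) Let $h_1$ be the largest $h_i$. Admissibility gives $t\le H/2$ and $h_1-t\le H-2t$. So $t\le T=\min(H/2,H-h_1)$. The function
$$
\psi(\tau)=\Bigl(\sum_i(h_i-\tau)_+^2\Bigr)^{1/2}
$$
is convex, and $\psi(0)\le H$. If $h_1\le H/2$, then $\psi(T)=0=H-2T$. Otherwise $h_i\le H-h_1=T$ for $i>1$, and $\psi(T)=h_1-T=H-2T$. By convexity, $\psi(t)\le H-2t$. Hence
$$
\sum_i\xi_i\eta_i\le\tfrac14\psi(t)^2\le\tfrac14(H-2t)^2 .
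$$
The left side is an integer. As $|p-q|\le1$, the integer part of the right side is $(p-t)(q-t)$.

2) Call nonnegative integers $(\nu;\kappa_1,\dots,\kappa_N)$ \emph{good} if $\kappa_i+\kappa_j\le\nu$ for $i\ne j$ and
\begin{equation}\label{good}
\sum_i\kappa_i(\kappa_i+1)\le\nu(\nu+1).
\end{equation}
Put $\sigma=\sum\kappa_i$ and $a=\max\kappa_i$. We claim that a good collection with $\nu\ge2$ and $a\le\nu-1$ satisfies
\begin{equation}\label{step}
\sum_i\kappa_i(\kappa_i-1)\le(\nu-1)(\nu-2).
\end{equation}
If $\sigma\ge2\nu-1$, subtract $2\sigma$ from \eqref{good}. If $\sigma\le2\nu-2$ and $a\le\nu/2$, the sum is at most $(2\nu-2)(\nu/2-1)$. If $\sigma\le2\nu-2$ and $a>\nu/2$, the other $\kappa_i$ are at most $\nu-a$, and the sum is at most
$$
a(a-1)+(2\nu-2-a)(\nu-a-1)=(\nu-1)(\nu-2)-(2a-\nu)(\nu-1-a).
$$
This proves \eqref{step}. It follows that $(\nu-2;(\kappa_i-1)_+)$ is good again.

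Now take admissible integers. They satisfy $t\le n$ and $2k_i+1-t\le2n+1-2t$, that is, $\lceil t/2\rceil\le n-k_i$. Consequently
\begin{equation}\label{range}
(k_i-r)_+\le n-2r-1\qquad(0\le r<\lceil t/2\rceil).
\end{equation}
So the claim can be applied $\rho=\lfloor t/2\rfloor$ times, starting from $(n;k_i)$. The resulting collection $\nu=n-2\rho$, $\kappa_i=(k_i-\rho)_+$ is good.

If $t=2\rho$, then $\xi_i+\eta_i=2(k_i-\rho)+1$, so $\xi_i\eta_i\le\kappa_i(\kappa_i+1)$. In this case \eqref{count} follows from \eqref{good}.

Let $t=2\rho+1$. We must show that $\sum\xi_i\eta_i\le\nu(\nu-1)$. Here $\xi_i+\eta_i=2(k_i-\rho)$. So $\xi_i\eta_i\le\kappa_i^2$, and for $\kappa_i>0$ equality requires $\xi_i=\kappa_i$. By \eqref{range}, $a\le\nu-1$. If $\nu=1$, all $\kappa_i$ vanish and we are done. Otherwise \eqref{step} holds, and adding it to \eqref{good} gives
$$
\sum_i\kappa_i^2\le\nu(\nu-1)+1 .
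$$
Suppose that $\sum\xi_i\eta_i>\nu(\nu-1)$. Then all these inequalities are equalities. Subtracting \eqref{step} from \eqref{good} gives $\sigma=2\nu-1$. Also $\kappa_i\le\xi_i$ for all $i$, so admissibility gives $\kappa_i+\kappa_j\le\nu-1$ for $i\ne j$.

If $2a\le\nu-1$, then $\sum\kappa_i^2\le(2\nu-1)(\nu-1)/2\le\nu(\nu-1)$. If $2a\ge\nu$, then
$$
\sum_i\kappa_i^2\le a^2+(2\nu-1-a)(\nu-1-a)=(\nu-1)^2-(2a-\nu)(\nu-1-a)\le\nu(\nu-1).
$$
Both cases contradict $\sum\kappa_i^2=\nu(\nu-1)+1$. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem 1.}
Clearly 2) implies 1). By Propositions~1 and~2, 1) implies 3).

Assume 3) and put $k_i=n-m_i$. The pairs $(k_i,k_i+\eps)$ fit into $(n,n+\eps)$, by Lemma~2(1) if $\eps=0$ and by Lemma~2(2) if $\eps=1$. Choose corresponding real subspaces $U_i,W_i$. Choose $B_i$ and $K_i$ of rank $m_i$ with $\ker B_i^{\top}=U_i$ and $\ker K_i=W_i$. The image of the derivative of $\Phi$ at $(0,B,K)$ consists of the tuples
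$$
(\delta X-\delta B_i\,K_i-B_i\,\delta K_i)_{i=1}^N .
$$
A tuple $(Y_i)$ is orthogonal to this image exactly when $\sum Y_i=0$, $B_i^{\top}Y_i=0$ and $Y_iK_i^{\top}=0$. The last two equations say that $Y_i\in U_i\otimes W_i$. The sum of these spaces is direct, so all $Y_i$ vanish.

Thus $\Phi$ is a submersion at this point, and $R_\eps(\m)$ has interior points. The semialgebraic set $\Phi(Z)$ from the proof of Proposition~3 then has positive measure, and so it also has interior points. This proves 2). $\blacksquare$

\medskip
For Theorem~2 we use the following result of Feh\'er and Matszangosz \cite{fm}, \cite[Proposition~7.1]{mat}. Take Young diagrams inside a rectangle with $p$ rows and $q$ columns, with $pq$ boxes in total. \emph{Double} each diagram by replacing every box with a $2\times2$ block. For generic real flags, the Schubert varieties of the doubled diagrams have at least as many common points in $\mathrm{Gr}_{2p}(\R^{2p+2q})$ as those of the original diagrams have in $\mathrm{Gr}_p(\C^{p+q})$ for generic complex flags.

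\begin{lemma}
Let the pairs $(a_i,b_i)$ fit into $(p,q)$. For arbitrary subspaces $F_i\subseteq\R^{2p+2q}$ of dimensions $2(q+a_i-b_i)$, there is a real subspace $\Lambda$ of dimension $2p$ with $\dim(\Lambda\cap F_i)\ge2a_i$ for all $i$.
\end{lemma}

\noindent{\bf Proof of Lemma 3.}
The cases $p=0$ and $q=0$ are trivial. Let $E_i\subseteq\C^{p+q}$ have dimension $q+a_i-b_i$. The condition $\dim(\Gamma\cap E_i)\ge a_i$ on $\Gamma\in\mathrm{Gr}_p(\C^{p+q})$ defines the Schubert variety of the rectangle with $a_i$ rows and $b_i$ columns. Where equality holds, this variety is smooth, and its conormal space is $U_i\otimes W_i$. Here $U_i=\Gamma\cap E_i$, and $W_i\subseteq(\C^{p+q}/\Gamma)^*$ is the annihilator of the image of $E_i$, of dimension $b_i$.

For a fixed $\Gamma$, every pair $U_i,W_i$ of these dimensions arises from some $E_i$. By assumption, we can therefore choose the $E_i$ so that the varieties meet transversally at $\Gamma$. A transversal intersection survives small changes of the $E_i$. By Kleiman's transversality theorem \cite{kl}, the product of the Schubert classes is the class of a nonempty subvariety, and this subvariety has positive degree. So after adding $pq-\sum a_ib_i$ one-box diagrams we obtain a complex Schubert problem with at least one solution.

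The doubled problem then has a real solution for generic real flags. It has one for all flags, because the Grassmannian is compact and the conditions are closed. The doubled rectangles give the conditions $\dim(\Lambda\cap F_i)\ge2a_i$. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem 2.}
Put $k_i=n-m_i$ and
$$
p=\lfloor n/2\rfloor,\quad q=\lceil n/2\rceil,\quad a_i=\lfloor k_i/2\rfloor,\quad b_i=\lceil k_i/2\rceil .
$$
Then $H=n$ and $h_i=k_i$. By Lemma~2(1) these pairs fit into $(p,q)$, so Lemma~3 applies in $\R^{2n}$.

\emph{Step 1. For any subspaces $P_i\subseteq\R^{2n}$ of dimension at least $2q-1$, there is a subspace $\Lambda'$ of dimension $2p$ with $\dim(\Lambda'\cap P_i)\ge k_i-1$.}

We may assume that $\dim P_i=2q-1$. If $k_i$ is odd, choose $F_i\subset P_i$ of dimension $2q-2$; here $2a_i=k_i-1$. If $k_i$ is even, choose $F_i\supset P_i$ of dimension $2q$; here $2a_i=k_i$, and passing from $F_i$ to $P_i$ loses at most one dimension. Lemma~3 gives $\Lambda'$.

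\emph{Step 2. For any $n$-dimensional subspaces $L_i\subset\R^{2n+1}$, there is an $n$-dimensional subspace $\Lambda$ with $\dim(\Lambda\cap L_i)\ge k_i-1$.}

If $n$ is even, then $2p=2q=n$. Apply Step~1 inside a hyperplane, to its intersections with the $L_i$, and put $\Lambda=\Lambda'$.

If $n$ is odd, then $2p=n-1$ and $2q-1=n$. Let $\pi$ be the quotient map by a line that lies in no $L_i$. Apply Step~1 to the spaces $\pi(L_i)$, and put $\Lambda=\pi^{-1}(\Lambda')$.

\emph{Step 3. The set $R_1(\m+1)$ is dense.}

Let $L(X)$ be the row space of $[\,I\ \ X\,]$. Spaces of this form make up a dense open subset of the Grassmannian, and
$$
\dim\bigl(L(X)\cap L(X')\bigr)=n-\rank(X-X').
$$
Given any $(X_i)$, apply Step~2 to $L_i=L(X_i)$. There are invertible linear maps $g$, arbitrarily close to the identity, with $g\Lambda=L(X)$ for some $X$. Then $gL_i=L(X_i')$, where $X_i'$ is close to $X_i$, and
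$$
\rank(X-X_i')\le n-k_i+1=m_i+1 .
$$
This proves density.

Deleting last columns shows that $R_0(\m+1)$ is dense as well. Dense semialgebraic sets have full measure, so Proposition~3 gives statement 1).

If $n$ and all $m_i$ are even, apply Lemma~3 directly to $F_i=L(A_i)\subset\R^{2n}$. It gives an $n$-dimensional $\Lambda$ with $\dim(\Lambda\cap F_i)\ge k_i$. The argument of Step~3 shows that $R_0(\m)$ is dense, and statement 2) follows.

Finally, for almost all $(A_i)$, statement 1) provides a matrix $A_0$ and stabilizable pairs $(A_i,B_i)$, where $B_i$ has $m_i+1$ columns and $\im(A_0-A_i)\subseteq\im B_i$. Given any shape and any $D_0$, append the column $A_i(D_i-D_0)$ to $B_i$. Then \eqref{crit} holds, which proves statement 3). $\blacksquare$

\medskip\noindent{\bf Proof of Corollaries 1 and 2.}
It is enough to consider tuples with $m_i\le n$, and there are finitely many. If $\m$ suffices for $(A_i,D_i)$, then Proposition~1 and deletion of the last column give $(A_i)\in R_0(\m)$. By Proposition~2, outside a proper algebraic set of drift matrices this implies $\sum(n-m_i)^2\le n^2$, for every shape. Hence $m^*\ge n-k$. By the Cauchy--Schwarz inequality, also $M^*\ge nN-n\sqrt N$.

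Since $N\ge4$, we have $k\le n/2$. So the tuple $m_i=n-k$ satisfies the hypotheses of Theorem~2. That theorem gives the upper bounds on $m^*$, the last assertion of Corollary~1(3), and
$$
M^*\le N(n-k+1)<nN-n\sqrt N+2N .
$$
The remaining assertions follow from Theorem~1 applied to the same tuple. $\blacksquare$

\section{Conclusion}

When the leader and the input matrices are free, the inequalities \eqref{pair} and \eqref{area} decide whether given numbers of inputs can provide internal stability on an open set of groups. For $N\ge4$ and almost all real groups, the least common number of inputs is $n-\lfloor n/\sqrt N\rfloor$ or one more. Nonlinear leaders and more general controls do not improve the lower bound.

Two matters are not settled here. When $Nk(k+1)\le n(n+1)$, we have not determined in general whether the larger value in Corollary~1 also occurs on an open subset of $\G_1$. In $\G_0$ it can occur, by Example~2. Groups with a prescribed common structure, such as mechanical systems that share their kinematic equations, form null sets and need a separate count.

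\end{document}
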